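# Universalization and the Limits of Fiscal Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Muñoz-Sobrado (2025), Homo Moralis taxpayers multiply fiscal capacity by $1/(1-A)$, where $A<1$ is their morality times the highest value of public spending. This paper determines how much of that gain can last when moral types compete with selfish ones under the model's own replicator dynamic. For every smooth, strictly convex concealment cost, and up to an error that vanishes as cultural change slows, no path of proportional taxes, spending and beliefs raises more in the long run than the Laffer peak of a population with uniformly distributed morality. A constant tax attains this bound when spending is known to have its highest value. The lasting multiplier is therefore at most $A^{-1}\ln[1/(1-A)]$, and this is sharp over cost functions. With quadratic costs, two types and taxes that maximize current revenue, the sharp bound is $3/2$, and under permanent provision the steady state reported in the original paper fails for $A>2/3$. For some other costs, initial conditions decide whether the economy obtains almost all of the logarithmic gain or almost none of it.

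*Keywords:* State capacity, Universalization, Cultural evolution, Laffer curve

## 1. Introduction

How much revenue can a state draw from the morality of its citizens without using that morality up? Muñoz-Sobrado (2025), henceforth MS, studies taxpayers with Homo Moralis preferences (Alger and Weibull, 2013), who give weight $\kappa$ to what would happen if everyone filed the return they file. When public spending is worth $\alpha$ per unit, such citizens multiply the peak of the Laffer curve by $1/(1-\kappa\alpha)$, a factor that can be arbitrarily large.

MS also lets morality evolve, through a replicator dynamic that favors the type with higher experienced utility. For quadratic concealment costs, two types and taxes that maximize current revenue, it reports convergence to a population that is half moral. It asserts that global stability extends to other costs, and it leaves the forward-looking elite as an extension.

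This paper finds the limit of the mechanism. We keep the preferences, the proportional tax, the cultural dynamic and the regularity assumption of MS. We allow any smooth, strictly convex concealment cost and any finite set of moral types that includes a selfish one. Write $A<1$ for the highest morality times the highest value of spending. Long-run statements in this introduction hold up to an error proportional to the speed of cultural change.

The analysis of arbitrary policies gives two results. First, long-run average revenue never exceeds the Laffer peak of a fictitious population whose morality is uniformly distributed between zero and the highest type. Neither patience, commitment nor control of public information lets the elite do better. A constant tax attains the bound when spending is known to have its highest value. Second, the resulting multiplier is at most

$$\ell(A)=\frac1A\ln\frac1{1-A},$$

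and no smaller bound holds for all costs. Revenue is also bounded by the cost of concealing one's entire income, so lasting capacity vanishes with enforcement, uniformly in $A$.

We then return to two types and taxes that maximize current revenue. With quadratic costs, the long-run multiplier is at most $3/2$. Under permanent provision it equals

$$\min\Big\{\frac{2}{2-A},\ \frac1A\Big\}.$$

The first branch is the prediction of MS. The second takes over at $A=2/3$, where the elite starts to abandon selfish taxpayers and tax moral ones heavily. Beyond that point, stronger morality lowers long-run capacity. We also construct a cost function with two traps, one with a multiplier near $1$ and one with a multiplier near $\ell(A)$. This disproves global stability for general costs.

Finally, we consider an elite that chooses between full provision and rents. As institutions become very weak, the sharp floor on the value of public goods needed for lasting provision is $1-1/e$, against $1/2$ when morality is fixed.

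**Related literature.** MS builds on Besley (2020), where civic culture takes the form of reciprocity. Commenting on that paper, Bowles (2020) calls for models in which policy makers anticipate their effect on preferences and populations remain mixed (see also Bisin, 2020). Doerrenberg et al. (2012) show that groups with high tax morale attract heavier taxation. The same temptation drives our $3/2$ bound, through its effect on the size of the moral group. De Giovanni et al. (2019) study optimal auditing when evasion evolves, and Meacci et al. (2026) obtain tipping when enforcement is financed from revenue. In those models the evolving trait is the decision to evade. Here it is a preference, and enforcement is fixed.

Our tools have familiar origins. Summing log-odds along a replicator path is standard (Hofbauer and Sigmund, 1998). Equal-revenue demand curves and their logarithmic surplus come from monopoly theory (Kremer and Snyder, 2015), as do the surplus bounds for log-concave demand (Anderson and Renault, 2003). Braverman et al. (2018) and Deng et al. (2019) show that a strategic player can sometimes beat every stationary policy against a learner of the multiplicative-weights kind. Theorem 3.1 rules out such a revenue gain here, for any number of types.

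Section 2 sets out the model. Section 3 derives the long-run Laffer curve. Section 4 studies taxes that maximize current revenue, and Section 5 studies the elite's allocation. Section 6 discusses the results and Section 7 concludes. Proofs are in the Appendix.

## 2. Baseline Model

### 2.1. Policy and institutions

A unit mass of citizens each earn one unit of income. In period $n=0,1,\dots$ the elite sets a tax rate $t_n\in[0,1]$ and spends a share $g_n\in[0,1]$ of revenue $T_n$ on a public good worth $\alpha_n\in(0,\alpha^H]$ per unit. Of the remainder it keeps a fraction $\theta=1/(1+\sigma)$, where $\sigma\in(0,1)$ measures institutional strength. Citizens receive the fraction $s=1-\theta<1/2$. We assume $\alpha^H>s$. The elite's payoff is

$$u_n=[\alpha_ng_n+\theta(1-g_n)]\,T_n.$$

Citizens share a posterior mean $p_n\in(0,\alpha^H]$ about $\alpha_n$, so they value a unit of revenue at

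$$\varphi_n=g_np_n+(1-g_n)s\le\alpha^H.$$

A *path* is any sequence $(t_n,g_n,\alpha_n,p_n)$. A bound that holds on every path holds in every equilibrium, whatever the public information structure. *Permanent provision* means $g_n=1$ and $p_n=\alpha_n=\alpha^H$ for all $n$.

### 2.2. Compliance under universalization

Reporting $\tilde w\ge0$ costs $cC(\tilde w-1)$, where $c>0$ is enforcement. The function $C$ is twice continuously differentiable, with $C(0)=C'(0)=0$ and $C''>0$. A citizen of morality $\kappa$ takes $T$ as given and maximizes

$$1-t\tilde w-cC(\tilde w-1)+\varphi\,[(1-\kappa)T+\kappa t\tilde w].\tag{1}$$

This is the utility of MS, Definition 2.1. Write $U^\kappa$ for its maximum. The cost is summarized by the *compliance curve*

$$R(\tau)=\arg\min_{r\ge0}\{\tau r+cC(r-1)\},\qquad\tau\ge0.$$

Let $\bar\tau=-cC'(-1)$. On $[0,\bar\tau]$ the curve falls from $1$ to $0$ with a continuous, strictly negative derivative, and it is zero afterwards. Every curve with these properties comes from an admissible cost: set $cC'(r-1)=-R^{-1}(r)$ for $r\in[0,1]$ and extend $C$ quadratically. The fiscal capacity of a selfish population is

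$$K=\max_{\tau\ge0}\tau R(\tau).$$

A *multiplier* is revenue divided by $K$. In the quadratic case $C(d)=d^2/2$, we have $R(\tau)=(1-\tau/c)_+$ and $K=c/4$.

The types are $0=\kappa_0<\kappa_1<\dots<\kappa_m=\kappa_H\le1$, with $m\ge1$. Citizens of type $0$ are *materialists*. Let $A=\kappa_H\alpha^H$.

**Assumption 1.** Some maximizer $\hat\tau$ of $\tau R(\tau)$ satisfies $\hat\tau<1-A$.

We maintain this throughout. For quadratic costs it reads $A<1-c/2$, which is Assumption 1 of MS applied to the highest type. A population made up entirely of that type has capacity

$$M=\frac{K}{1-A}<1,$$

reached at the rate $\hat\tau/(1-A)$.

**Lemma 2.1 (Payments and utilities).** Let $P(t,x)=tR((1-x)t)$. A citizen of morality $\kappa$ pays $P(t,\kappa\varphi)$. The function $P$ is nondecreasing in $x\in[0,1]$, and $P(t,x)\le K/(1-x)$ for $x<1$. Moreover,

$$U^\kappa-U^0=\int_0^{\kappa\varphi}[P(t,x)-T]\,dx.\tag{2}$$

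### 2.3. Cultural transmission

Let $\mu_{j,n}$ be the share of type $j$ in period $n$, with all initial shares positive. Revenue is $T_n=\sum_j\mu_{j,n}P(t_n,\kappa_j\varphi_n)$. Shares follow the replicator

$$\mu_{j,n+1}=\mu_{j,n}\,[1+\eta(U_n^{\kappa_j}-\bar U_n)],\tag{3}$$

where $\bar U_n$ is mean utility and $\eta\in(0,1/2]$ is the speed of cultural change. By Lemma 2.1, utility differences are at most $M$, so shares stay positive.

With two types, write $\mu_n$ for the share of *universalizers* (type $\kappa_H$) and $\Delta_n=U_n^{\kappa_H}-U_n^0$. Then (3) becomes the dynamic of MS, Appendix D:

$$\mu_{n+1}=\mu_n+\eta\,\mu_n(1-\mu_n)\Delta_n.\tag{4}$$

Our bounds on $N$-period averages involve the error

$$\mathcal E_N=2\eta M^2+\frac{\beta}{\eta N}.$$

The constant $\beta$ may differ between statements. It depends on the primitives and the initial shares, but not on $\eta$, $N$ or the path.

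## 3. The long-run Laffer curve

For $a\in(0,A]$, define

$$\Psi(t,a)=\frac1a\int_0^aP(t,x)\,dx=\frac1a\int_{(1-a)t}^tR(\tau)\,d\tau,\qquad\Phi(a)=\max_{t\in[0,1]}\Psi(t,a).$$

The function $\Psi(\cdot,A)$ is the Laffer curve, at $\varphi=\alpha^H$, of a population whose morality is uniform on $[0,\kappa_H]$. The actual population may look nothing like this one. Its Laffer curve nevertheless governs the direction of cultural change.

**Lemma 3.1 (Revenue and fitness).** For all shares, tax rates and $\varphi\le\alpha^H$, every type satisfies

$$U^{\kappa_j}-U^0\le\kappa_j\alpha^H\,[\Psi(t,A)-T].$$

Whenever revenue exceeds $\Phi(A)$, every moral type loses ground to the materialists, at a rate at least proportional to the excess. The moral population is thus a stock that excess revenue depletes.

**Theorem 3.1 (Long-run fiscal capacity).**

1. On every path and for every $N\ge1$,
$$\frac1N\sum_{n<N}T_n\le\Phi(A)+\mathcal E_N.$$
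2. Under permanent provision, a constant rate $t^*$ that maximizes $\Psi(\cdot,A)$ yields
$$\frac1N\sum_{n<N}T_n\ge\Phi(A)-\mathcal E_N.$$

An elite might cultivate morality with low taxes and then harvest it with high ones. It might also time the harvest to coincide with favorable beliefs. When culture changes slowly, neither scheme lifts long-run revenue above $\Phi(A)$.

**Proposition 3.1 (Size of the lasting multiplier).**

1. For every cost function, $K<\Phi(A)\le\min\{K\ell(A),\ cC(-1)\}$. For each $A\in(0,1)$, the supremum of $\Phi(A)/K$ over costs satisfying Assumption 1 is $\ell(A)$.
2. If $R$ is log-concave on $[0,\bar\tau)$, then $\Phi(A)\le eK$. No smaller constant holds for all such $R$ and all $A$.
3. For quadratic costs, $\Phi(a)=K/(1-a/2)$, attained at $t=c/(2-a)$.

The quantity $cC(-1)$ is the most that a materialist would pay to avoid concealing all her income. It is set by enforcement alone. Morality helps a proportional tax approach this amount, but cannot lastingly raise revenue above it.

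## 4. Dynamics under Laffer taxation

This section has two types. We say that there is *Laffer taxation* if each $t_n$ maximizes current revenue given $\mu_n$ and $\varphi_n$, as in MS. Ties may be broken arbitrarily.

### 4.1. Quadratic costs

Reports cannot be negative, so a mixed population can have two Laffer peaks.

**Lemma 4.1 (Broad and narrow taxation).** Let costs be quadratic, $\mu\in(0,1)$ and $a=\kappa_H\varphi$.

1. **Broad taxation.** If $a(1+\mu)<1$, the revenue-maximizing rate is $c/[2(1-\mu a)]$, and
$$T=\frac K{1-\mu a},\qquad\Delta=\frac{Ka^2(1/2-\mu)}{(1-\mu a)^2}.$$
2. **Narrow taxation.** If $a(1+\mu)>1$, the revenue-maximizing rate is $c/[2(1-a)]$. Materialists report nothing, and
$$T=\frac{K\mu}{1-a},\qquad\Delta=\frac K2-aT\le-\frac K2.$$

If $a(1+\mu)=1$, exactly these two rates are optimal, and the corresponding formulas apply. In all cases,

$$T+\Delta\le\tfrac32K.\tag{5}$$

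**Theorem 4.1 (The three-halves ceiling).** Assume two types, quadratic costs and Laffer taxation.

1. For every sequence of values, allocations and beliefs, $\frac1N\sum_{n<N}T_n\le\frac32K+\mathcal E_N$.
2. Under permanent provision with $A\le2/3$, we have $\mu_n\to1/2$ and $T_n\to K/(1-A/2)$. The multiplier $3/2$ is attained at $A=2/3$.
3. Under permanent provision with $A>2/3$, taxation switches between broad and narrow infinitely often, and $\mu_n$ does not converge. From some date on,
$$\Big|\mu_n-\frac{1-A}A\Big|\le\frac{\eta M}4,\qquad\Big|T_n-\frac KA\Big|\le\frac{\eta M^2}4.$$

Part 2 confirms MS for $A\le2/3$. Part 3 corrects its Propositions D.1 and D.2, which presume that both types report positive income. Assumption 1 does not ensure this in a mixed population.

For example, take $\alpha^H=1.5$, $\kappa_H=0.6$ and $c=0.1$, which satisfy Assumption 1. At $\mu=1/2$, the rate used in MS is about $9\%$ and raises $1.82K$. A rate of $50\%$ raises $5K$. The elite prefers the latter, and universalizers decline until their share is near $1/9$ and revenue is near $1.11K$.

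### 4.2. General costs

The disappearance of the moral gain at high $A$ extends beyond quadratic costs.

**Proposition 4.1 (Vanishing gain).** Assume two types, permanent provision, Laffer taxation and a log-concave compliance curve. Let $h=\bar\tau/K$. If $(1-A)h<1$, then from some date on

$$K\le T_n\le\frac K{1-(1-A)h}+\frac{\eta M^2}4.$$

The ratio $h$ does not depend on $c$. Fix $C$, and let $c$ be small enough for Assumption 1. In the limit of slow cultural change, the long-run multiplier then tends to one as $A\to1$, while the static multiplier diverges.

Without log-concavity, Laffer taxation can come arbitrarily close to the logarithmic ceiling. Whether it does can depend on history.

**Theorem 4.2 (Traps at both extremes).** Assume two types, permanent provision and Laffer taxation. For every $A\in(0,1)$ and $\gamma>0$, there are a cost function satisfying Assumption 1 and shares $0<\mu^-<\mu^+<1$ such that, for all sufficiently small $\eta$:

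1. If $\mu_0\le\mu^-$, then $\mu_n\le\mu^-$ and $T_n\le(1+\gamma)K$ for all $n$.
2. If $\mu_0\ge\mu^+$, then $\mu_n\ge\mu^+$ and $T_n\ge(\ell(A)-\gamma)K$ for all $n$.

Laffer taxation always raises at least $K$, and long-run capacity is at most $K\ell(A)$. The gap between the two traps is therefore essentially the largest possible.

## 5. The elite's allocation

In this section $g_n\in\{0,1\}$, as in the equilibria of MS.

### 5.1. A floor for lasting reform

By taking rents at the rate $\hat\tau$, the elite secures at least $\theta K$ in any period, whatever citizens believe. Call a path *acceptable* if

$$\liminf_{N\to\infty}\frac1N\sum_{n<N}u_n\ge\theta K.$$

Any path chosen by an elite that maximizes its current payoff is acceptable. So is any path on which the elite makes sacrifices that it recoups on average.

**Proposition 5.1 (Fundamentals floor).** Let $\alpha^*=(1-e^{-\kappa_H})/\kappa_H$.

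1. If $\alpha^H<\alpha^*$, then $\chi=1-\alpha^H\ell(A)$ is positive. For every cost function and any number of types, every acceptable path satisfies
$$\limsup_{N\to\infty}\frac1N\sum_{n<N}g_n\le\frac{s+6\eta}{\chi}.$$
2. Suppose that $\alpha^*<\alpha^H<1/\kappa_H$ and that $\alpha_n=\alpha^H$ is known. There are a cost function and a two-type initial population such that, for every $\sigma$ and all small $\eta$, an elite that maximizes its current payoff provides in every period.

Below $\alpha^*$, the frequency of provision vanishes as $\sigma$ and $\eta$ tend to zero. With morality fixed at $\kappa_H$, Proposition 3.1 of MS gives the floor $1/(1+\kappa_H)$ as $\sigma\to0$. Even for $\kappa_H=1$, cultural evolution thus raises the floor from $1/2$ to $1-1/e$.

### 5.2. A patient elite

The next result solves the forward-looking extension raised in MS, for a known value of public goods and the long-run average criterion.

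**Proposition 5.2 (Optimal long-run policy).** Assume two types, quadratic costs, $\mu_0\le1/2$ and a known value $\alpha_n=\alpha^H$. Let

$$V=\max\Big\{\frac{\alpha^HK}{1-\kappa_H\alpha^H/2},\ \frac{\theta K}{1-\kappa_Hs/2}\Big\}.$$

Every policy with $g_n\in\{0,1\}$ satisfies $\frac1N\sum_{n<N}u_n\le V+\max\{1,\alpha^H\}\,\mathcal E_N$. Some constant policy gives $\mu_n\to1/2$ and $u_n\to V$.

The half-moral steady state of MS is therefore what a patient elite would choose. When $A>2/3$, maintaining it under provision requires the elite to forgo current revenue forever.

## 6. Discussion

**Magnitudes.** Table 1 compares the multipliers. Since $\ell(A)$ is the mean of the convex function $1/(1-x)$ on $[0,A]$, we have $\ell(A)-1\le\frac12[1/(1-A)-1]$. At most half of the static gain can last, and the fraction tends to zero as $A\to1$.

*Table 1. Long-run multipliers under permanent provision, as $\eta\to0$.*

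| Setting | Multiplier | $A=1/2$ | $A=2/3$ | $A=0.9$ | $A=0.99$ |
|---|---|---|---|---|---|
| Morality fixed at $\kappa_H$ | $1/(1-A)$ | 2 | 3 | 10 | 100 |
| Evolving, supremum over costs and taxes | $\ell(A)$ | 1.39 | 1.65 | 2.56 | 4.65 |
| Evolving, quadratic costs, best taxes | $2/(2-A)$ | 1.33 | 1.50 | 1.82 | 1.98 |
| Evolving, quadratic costs, two types, Laffer taxation | $\min\{2/(2-A),1/A\}$ | 1.33 | 1.50 | 1.11 | 1.01 |

**Relation to reciprocity-based models.** MS contrasts global convergence under universalization with tipping under reciprocity. Theorem 4.2 shows that this contrast depends on the cost function. Evidence of path dependence in tax morale cannot, by itself, separate the two motives.

**Scope.** The results use the cultural rule of MS, in which types spread according to experienced utility, including its moral component. MS also averages utilities over the states of the world before applying the replicator. The inequalities behind Theorems 3.1(1) and 4.1(1) are linear and hold state by state, so both ceilings cover that variant, with revenue averaged in the same way. We make no claim about other revision protocols or about $A\ge1$.

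## 7. Conclusion

Universalization can multiply fiscal capacity without bound when morality is held fixed. When morality evolves slowly under the replicator, lasting capacity is the Laffer peak of a uniformly moral population. The multiplier is then at most logarithmic, and it is at most $3/2$ in the quadratic two-type economy with Laffer taxation.

**Directions for future research.** When the value of spending fluctuates according to a given process, Theorem 3.1 provides an upper bound but does not give the exact value. We have also not determined whether the $3/2$ ceiling extends to more than two types.

## Appendix A. Proofs

### A.1. Proof of Lemma 2.1

Maximizing (1) amounts to minimizing $\tau\tilde w+cC(\tilde w-1)$ with $\tau=(1-\kappa\varphi)t$. The report is $R(\tau)$ and the payment is $P(t,\kappa\varphi)$. The function $P$ is nondecreasing in $x$ because $R$ is nonincreasing. The definition of $K$ gives $(1-x)P(t,x)\le K$.

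By the envelope theorem, the minimum equals $\int_0^\tau R$. Hence

$$U^\kappa=1+(1-\kappa)\varphi T-\int_0^{(1-\kappa\varphi)t}R.$$

Subtracting $U^0$ and changing variables gives (2). Evaluating the minimum at $\bar\tau$ also gives

$$\int_0^\infty R=cC(-1).\tag{A.1}$$

∎

### A.2. Proof of Lemma 3.1

The function $F(y)=\int_0^y[P(t,x)-T]\,dx$ is convex, with $F(0)=0$. No citizen pays more than $P(t,\kappa_H\varphi)$, so $T\le P(t,\kappa_H\varphi)$. Thus $F$ is nondecreasing on $[\kappa_H\varphi,A]$. Therefore

$$U^{\kappa_j}-U^0=F(\kappa_j\varphi)\le\frac{\kappa_j}{\kappa_H}F(\kappa_H\varphi)\le\frac{\kappa_j}{\kappa_H}F(A)=\kappa_j\alpha^H[\Psi(t,A)-T].$$

∎

### A.3. An accounting lemma

**Lemma A.1.** Fix a type $k$ and constants $\lambda\ge\alpha^H$ and $\zeta\in(0,1]$. Suppose that numbers $X_n\le1$ satisfy, for all $n$:

- (a) $U_n^{\kappa_j}-U_n^{\kappa_k}\le-\lambda|\kappa_j-\kappa_k|X_n$ for all $j$;
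- (b) $X_n\le0$ whenever $1-\mu_{k,n}\le\zeta$.

Then $\frac1N\sum_{n<N}X_n\le\mathcal E_N$, with

$$\beta=1+\frac1{\lambda d}\ln\frac1{\zeta\mu_{k,0}},\qquad d=\min_{j\ne k}|\kappa_j-\kappa_k|.$$

*Proof.* Payments and revenue lie in $[0,M]$. By (2),

$$|U_n^{\kappa_j}-U_n^{\kappa_k}|\le\alpha^H|\kappa_j-\kappa_k|M\le M.$$

By (3) and the mean value theorem, $\ln(\mu_{j,n}/\mu_{k,n})$ changes in period $n$ by

$$\frac{\eta\,(U_n^{\kappa_j}-U_n^{\kappa_k})}{1+\eta z}\quad\text{for some }|z|\le M.$$

Since $\eta M\le1/2$, we have $|(1+\eta z)^{-1}-1|\le2\eta M$. By (a) and $\lambda\ge\alpha^H$, the change is at most $-\eta\lambda|\kappa_j-\kappa_k|(X_n-2\eta M^2)$.

Put $S_n=\sum_{i<n}(X_i-2\eta M^2)$. Summing the changes gives

$$\frac{\mu_{j,n}}{\mu_{k,n}}\le\frac{\mu_{j,0}}{\mu_{k,0}}\exp\big(-\eta\lambda|\kappa_j-\kappa_k|S_n\big).$$

Let $S^*=(\beta-1)/\eta>0$. If $S_n\ge S^*$, then

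$$1-\mu_{k,n}\le\sum_{j\ne k}\frac{\mu_{j,n}}{\mu_{k,n}}\le\frac{e^{-\eta\lambda dS^*}}{\mu_{k,0}}=\zeta,$$

so $S_{n+1}\le S_n$ by (b). If $S_n<S^*$, then $S_{n+1}\le S^*+1$. Since $S_0=0$, induction gives $S_N\le S^*+1\le\beta/\eta$. ∎

### A.4. Proof of Theorem 3.1

Because $0<\hat\tau<\bar\tau$ and $R$ is strictly decreasing on $[0,\bar\tau]$, we have $\Phi(A)\ge\Psi(\hat\tau,A)>K$. Materialists pay at most $K$, so

$$T_n\le K+M(1-\mu_{0,n}).\tag{A.2}$$

*Part 1.* Apply Lemma A.1 with $k=0$, $\lambda=\alpha^H$, $X_n=T_n-\Phi(A)$ and $\zeta=(\Phi(A)-K)/M$. Lemma 3.1 gives (a), and (A.2) gives (b).

*Part 2.* Take $k=m$, $\lambda=\alpha^H$ and $X_n=\Phi(A)-T_n$. For $j<m$, the mean of the nondecreasing function $P(t^*,\cdot)$ on $[\kappa_j\alpha^H,A]$ is at least its mean on $[0,A]$, which is $\Phi(A)$. By (2),

$$U_n^{\kappa_H}-U_n^{\kappa_j}\ge\alpha^H(\kappa_H-\kappa_j)X_n.$$

This is (a).

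Next, $P(t^*,A)\ge\Phi(A)>0$ implies $0<(1-A)t^*<\bar\tau$. Hence $P(t^*,x)<P(t^*,A)$ for $x<A$, and so $P(t^*,A)>\Phi(A)$. Since $T_n\ge P(t^*,A)-M(1-\mu_{m,n})$, condition (b) holds with $\zeta=(P(t^*,A)-\Phi(A))/M$. ∎

### A.5. Proof of Proposition 3.1

*Part 1.* We showed above that $\Phi(A)>K$. Averaging $P(t,x)\le K/(1-x)$ over $[0,A]$ gives $\Phi(A)\le K\ell(A)$. Monotonicity of $P$ and (A.1) give

$$\Psi(t,A)\le\int_0^1P(t,x)\,dx=\int_0^tR\le cC(-1).$$

Sharpness of $\ell(A)$ is proved at the end of A.9.

*Part 2.* At any maximizer $\tau_0$ of $\tau R(\tau)$, we have $(\ln R)'(\tau_0)=-1/\tau_0$. Log-concavity then gives $R(\tau)\le R(\tau_0)e^{1-\tau/\tau_0}$ for all $\tau\ge0$. Integrating,

$$\int_0^\infty R\le eK,\qquad\int_{\tau_0}^\infty R\le K.\tag{A.3}$$

The first inequality and part 1 give $\Phi(A)\le eK$.

For sharpness, take the log-concave curve $R_D(\tau)=(e^{-\tau}-e^{-D})_+/(1-e^{-D})$. It lies below $e^{-\tau}$, so $\max_\tau\tau R_D(\tau)\le1/e$. The rescaled curve $R(\tau)=R_D(D\tau/(1-A))$ has $\bar\tau=1-A$ and so satisfies Assumption 1. Evaluating $\Psi$ at $t=1-A$ gives

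$$\frac{\Phi(A)}K\ge\frac eA\int_{(1-A)D}^DR_D.$$

Letting $A\to1$ and then $D\to\infty$ sends the right side to $e$.

*Part 3.* For $t\le c$,

$$\Psi(t,a)=t\,[1-(1-a/2)t/c].\tag{A.4}$$

For $t\ge c$, the function $a\Psi(t,a)=\int_{(1-a)t}^\infty R$ is nonincreasing in $t$. The maximum is therefore $K/(1-a/2)$, at $t=c/(2-a)$. This rate is below $c$, and it is below $1$ because $c<2(1-A)$. ∎

### A.6. Proof of Lemma 4.1

Universalizers report at least as much as materialists. Revenue is therefore

$$T(t)=\max\big\{0,\ \ t[1-(1-\mu a)t/c],\ \ \mu t[1-(1-a)t/c]\big\}.$$

The two parabolas peak at the stated rates, both below $1$ by Assumption 1. Their heights are $K/(1-\mu a)$ and $K\mu/(1-a)$. The first height minus the second has the sign of

$$(1-a)-\mu(1-\mu a)=(1-\mu)[1-a(1+\mu)].$$

This identifies the optimal rates.

For any $t\le c$, equations (2) and (A.4) give

$$\Delta=a[\Psi(t,a)-T]=\frac{a^2t^2}c\Big(\frac12-\mu\Big).\tag{A.5}$$

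When broad taxation is optimal, $2\mu a\le a(1+\mu)\le1$. Thus $t\le c$, and (A.5) gives the stated $\Delta$. Put $x=a/(1-\mu a)$, so that $0<x\le1$. Then $T=K(1+\mu x)$, and

$$\frac{T+\Delta}K=1+\mu x(1-x)+\frac{x^2}2\le1+x-\frac{x^2}2\le\frac32.$$

When narrow taxation is optimal, $a>1/2$. Thus $t>c$, while $(1-a)t=c/2$. Hence

$$\Delta=\int_{c/2}^cR-aT=\frac K2-aT.$$

Since $a\mu\ge1-a$, we have $aT\ge K$ and so $\Delta\le-K/2$. Finally, $T+\Delta=K(\mu+1/2)\le3K/2$. ∎

### A.7. Proof of Theorem 4.1

We first record two facts that hold for any cost function. Under permanent provision, let $\hat T(\mu)$ be maximal current revenue. It is a maximum of affine functions of $\mu$ with slopes in $[0,M]$. Together with (4), this gives

$$\hat T\text{ is nondecreasing and }M\text{-Lipschitz},\qquad|\mu_{n+1}-\mu_n|\le\eta M/4.\tag{A.6}$$

*Part 1.* Apply Lemma A.1 with $k=0$, $\lambda=1/\kappa_H>\alpha^H$, $X_n=T_n-3K/2$ and $\zeta=K/(2M)$. Inequality (5) gives (a), and (A.2) gives (b).

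*Part 2.* If $\mu_n<1/2$, taxation is broad. With $x_n=A/(1-\mu_nA)\in[A,1]$,

$$\tfrac12-\mu_{n+1}=\big(\tfrac12-\mu_n\big)\big[1-\eta\mu_n(1-\mu_n)Kx_n^2\big].$$

The bracket lies in $(0,1)$, so the sequence increases and stays below $1/2$ from then on. The bracket is then bounded away from $1$, and $\mu_n\to1/2$.

Otherwise $\mu_n\ge1/2$ for all $n$. In both tax regimes $\Delta_n\le-KA^2(\mu_n-1/2)$, so $\mu_n$ is nonincreasing and its limit must be $1/2$. In either case $T_n\to\hat T(1/2)=K/(1-A/2)$.

*Part 3.* Let $\mu^\dagger=(1-A)/A<1/2$. By Lemma 4.1:

- broad taxation requires $\mu_n\le\mu^\dagger$ and gives $\Delta_n\ge KA^2(1/2-\mu^\dagger)>0$;
- narrow taxation requires $\mu_n\ge\mu^\dagger$ and gives $\Delta_n\le-K/2$.

If either regime lasted forever, $\mu_n$ would move monotonically toward $\mu^\dagger$, without passing it, in steps bounded away from zero. This is impossible, so the regimes switch infinitely often. The only possible limit is then $\mu^\dagger$. Steps near that point are bounded away from zero, so $\mu_n$ does not converge.

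At a switch, $\mu^\dagger$ lies between two consecutive shares. Every later step starts at $\mu^\dagger$ or moves in its direction. By (A.6), $|\mu_n-\mu^\dagger|\le\eta M/4$ from then on. The revenue bound follows from (A.6) and $\hat T(\mu^\dagger)=K/A$. ∎

### A.8. Proof of Proposition 4.1

The rate $\hat\tau$ raises at least $K$, which gives the lower bound. Put $b=1-A$ and $\Gamma=K/(1-bh)$. Since $h>1$, we have $A\Gamma>K$.

Let $t$ maximize revenue at the share $\mu$, and let $T=\hat T(\mu)$. The rate $\hat\tau/b$ is feasible, so $T\ge\mu K/b$. If $t\le\bar\tau$, then

$$T\le K+\mu\bar\tau\le K+bhT,$$

and hence $T\le\Gamma$.

Suppose now that $T>\Gamma$. Then $t>\bar\tau$, and only universalizers pay. Thus $T=(\mu/b)\,bt\,R(bt)\ge\mu K/b$, so $bt$ maximizes $\tau R(\tau)$. By (2) and (A.3),

$$\Delta=\int_{bt}^\infty R-AT\le K-A\Gamma<0.$$

While revenue exceeds $\Gamma$, the share $\mu_n$ therefore falls at least geometrically. Since $\hat T(0)=K<\Gamma$, revenue is at most $\Gamma$ at some finite date. By (A.6), one step from such a date raises it to at most $\Gamma+\eta M^2/4$. It cannot rise while it exceeds $\Gamma$. ∎

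### A.9. Proof of Theorem 4.2

Put $b=1-A$ and $\ell=\ell(A)$, so that $1<\ell<1/b$. Choose $q$ with $\max\{1,\ell-\gamma\}<q<\ell$, and define $\mu^+\in(0,1)$ by

$$1-\mu^++\mu^+/b=q.$$

We first work with a piecewise smooth curve and unrestricted rates $t\ge0$. We then smooth and rescale it. Throughout, $\epsilon>0$ is sufficiently small given $A$, $\gamma$ and $q$.

**Step 1: The curve.** Let $D=(1-\epsilon)/\epsilon$. Define a continuous, nonincreasing function by

$$Q(\tau)=\begin{cases}1+\epsilon,&0\le\tau\le b,\\1,&b+\epsilon^3\le\tau\le1,\\\epsilon,&1+\epsilon\le\tau\le D,\\(1-\epsilon)/\tau,&D\le\tau\le D/b,\\0,&\tau\ge2D/b,\end{cases}$$

with affine interpolation on the three gaps. The function $v(\tau)=\tau Q(\tau)$ has three properties:

- (i) $v(\tau)<v(1)=1$ for $\tau<1$.
- (ii) On $(1,1+\epsilon)$ we have $Q'=-D$, so $v'\le1-D<0$.
- (iii) On $[1+\epsilon,\infty)$ we have $v\le1-\epsilon$, with equality exactly on $[D,D/b]$.

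For (iii), note that on the last gap $v=(1-\epsilon)y(2-y)$, where $y=b\tau/D\in[1,2]$.

The selfish peak is therefore $1$. Revenue and the utility advantage are

$$T(t,\mu)=(1-\mu)v(t)+\frac\mu b\,v(bt),\qquad\Delta(t,\mu)=\int_{bt}^tQ-A\,T(t,\mu).$$

**Step 2: The lower barrier.** Let $\mu=\mu^-=\epsilon^2<\mu^+$.

- For $t<1$, we have $v(bt)/b=(1+\epsilon)t$. By (i), $T(t,\mu)<T(1,\mu)=1+\epsilon^3$.
- On $(1,1+\epsilon)$, property (ii) bounds the slope of $T$ by $(1-\mu)(1-D)+\mu(1+\epsilon)<0$.
- For $t\ge1+\epsilon$, property (iii) gives $T\le1-\epsilon+\epsilon^2/b<1$.

The unique maximizer is $t=1$. There $T<1+\gamma$, and

$$\Delta=A+\frac{\epsilon^4}2-A(1+\epsilon^3)=\epsilon^3\Big(\frac\epsilon2-A\Big)<0.$$

**Step 3: The upper barrier.** Let $\mu=\mu^+$. Then $T(D/b,\mu)=(1-\epsilon)q$.

- For $t\le1+\epsilon$, we have $T\le(1+\epsilon)^2<(1-\epsilon)q$, because $q>1$.
- For $1+\epsilon\le t\le(1+\epsilon)/b$, we have $T\le\epsilon(1+\epsilon)/b+\mu/b<(1-\epsilon)q$, because $q>\mu/b$.
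- For larger $t$, property (iii) gives $T\le(1-\epsilon)q$. Equality requires both $t$ and $bt$ to lie in $[D,D/b]$.

The unique maximizer is $t=D/b$. There $T>\ell-\gamma$, and

$$\Delta=(1-\epsilon)[\ln(1/b)-Aq]=(1-\epsilon)A(\ell-q)>0.$$

**Step 4: Smoothing and rescaling.** Fix $\epsilon$. On $[0,2D/b]$, let $Q_i$ be the weighted average of the $i$th Bernstein polynomial of $Q$, with weight $1-1/i$, and the affine function with the same endpoint values as $Q$, with weight $1/i$. Set $Q_i=0$ beyond this interval. Bernstein polynomials preserve monotonicity and endpoint values. Hence $Q_i'<0$ on the interval, and $Q_i\to Q$ uniformly.

All revenue maximizers lie in the compact set $[0,2D/b^2]$. On that set, the functions $T$ and $\Delta$ computed from $Q_i$ converge uniformly in $(t,\mu)$. The selfish peaks $K_i$ tend to $1$. As $i\to\infty$ and $\mu\to\mu^\pm$, all maximizers therefore approach the unique maximizers of Steps 2 and 3.

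It follows that, for some $i$ and some $\xi>0$:

- $\Delta<0$ at every maximizer when $|\mu-\mu^-|\le\xi$;
- $\Delta>0$ at every maximizer when $|\mu-\mu^+|\le\xi$;
- maximal revenue is below $(1+\gamma)K_i$ at $\mu^-$ and above $(\ell-\gamma)K_i$ at $\mu^+$.

Set $R(\tau)=Q_i(2D\tau/b^2)/(1+\epsilon)$. This is an admissible compliance curve with $\bar\tau=b$, so Assumption 1 holds. The rescaling maps all maximizers into $[0,1]$ and multiplies $K_i$, $T$ and $\Delta$ by a common positive constant. The three properties are preserved.

**Step 5: Invariance.** Let $\eta\le\min\{\xi,1/2\}$. By (A.6), every step is shorter than $\xi$. The signs of $\Delta$ then make $(0,\mu^-]$ and $[\mu^+,1)$ forward invariant. Monotonicity of $\hat T$ gives both revenue bounds. ∎

At $\mu^+$ and a revenue-maximizing rate $t$, we also have

$$\Phi(A)\ge\Psi(t,A)=T+\Delta/A>(\ell-\gamma)K.$$

This proves the sharpness claim in Proposition 3.1(1).

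### A.10. Proof of Proposition 5.1

Note that $\alpha^H\ell(A)=-\ln(1-A)/\kappa_H$. This is increasing in $\alpha^H$ and equals $1$ at $\alpha^H=\alpha^*<1$.

Under rents, $\varphi=s$, so every payment is at most $K/(1-s)=K/\theta$. Hence rents yield $u_n\le K$.

*Part 1.* Let $X_n=u_n-K+\chi Kg_n$. We check Lemma A.1 with $k=0$ and $\lambda=1>\alpha^H$.

If $g_n=1$, Proposition 3.1 gives

$$X_n=u_n-\alpha^HK\ell(A)\le\alpha^H[T_n-\Phi(A)].$$

Lemma 3.1 then gives (a). By (A.2), condition (b) holds with $\zeta=(\Phi(A)-K)/M$.

If $g_n=0$, then $X_n\le0$. By (2) and $s<\theta$,

$$U_n^{\kappa_j}-U_n^0\le\kappa_js\,(K/\theta-T_n)\le\kappa_j\theta\,(K/\theta-T_n)=-\kappa_jX_n.$$

Lemma A.1 now yields

$$\chi K\,\frac1N\sum_{n<N}g_n\le K-\frac1N\sum_{n<N}u_n+\mathcal E_N.$$

On an acceptable path, the upper limit of the right side is at most $sK+2\eta M^2$. Finally, $1-A>e^{-\kappa_H}\ge1/e$, so $M^2/K=M/(1-A)<e<3$.

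*Part 2.* Choose $\gamma$ with $\alpha^H(\ell(A)-\gamma)>1$. Take the economy of Theorem 4.2, with $\mu_0\ge\mu^+$. Whenever $\mu_n\ge\mu^+$, provision at a revenue-maximizing rate yields more than $K$, while rents yield at most $K$. The elite therefore provides at such a rate, and $\mu_{n+1}\ge\mu^+$. Induction completes the proof. ∎

### A.11. Proof of Proposition 5.2

Write $a=\kappa_H\varphi_n$. For quadratic costs, $P(t,\cdot)$ is convex, so $\Psi(t,a)\le\frac12[P(t,0)+P(t,a)]$. If $\mu_n\le1/2$, then

$$\Delta_n\le a\,[P(t_n,a)-P(t_n,0)]\,(1/2-\mu_n)\le1/2-\mu_n.$$

By (4) and induction, $\mu_n\le1/2$ for all $n$.

Under provision, $\Delta_n\le A[\Phi(A)-T_n]\le\kappa_H(V-u_n)$.

Under rents, $a=\kappa_Hs<1/2$. Lemma 4.1 gives $T_n\le K/(1-\mu_na)\le\Phi(a)$. Thus $u_n\le V$, and

$$\Delta_n\le\kappa_Hs\,[\Phi(a)-T_n]\le\kappa_H\theta\,[\Phi(a)-T_n]\le\kappa_H(V-u_n).$$

Apply Lemma A.1 with $k=0$, $\lambda=\max\{1,\alpha^H\}$, $X_n=(u_n-V)/\lambda$ and $\zeta=(\Phi(A)-K)/M$. The inequalities above give (a). Condition (b) holds under rents because $u_n\le V$, and under provision by (A.2). This proves the upper bound.

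For attainment, fix the allocation that achieves the maximum in $V$, and set $t=c/(2-a)$. By (A.5), $\Delta_n$ is a constant in $(0,1)$ times $1/2-\mu_n$. Hence $\mu_n\to1/2$, $T_n\to K/(1-a/2)$ and $u_n\to V$. ∎

## References

Alger, I., Weibull, J.W., 2013. Homo moralis: preference evolution under incomplete information and assortative matching. *Econometrica* 81, 2269–2302.

Anderson, S.P., Renault, R., 2003. Efficiency and surplus bounds in Cournot competition. *Journal of Economic Theory* 113, 253–264.

Besley, T., 2020. State capacity, reciprocity, and the social contract. *Econometrica* 88, 1307–1335.

Bisin, A., 2020. A comment on "State capacity, reciprocity, and the social contract" by Timothy Besley. *Econometrica* 88, 1345–1349.

Bowles, S., 2020. A comment on "State capacity, reciprocity, and the social contract" by Timothy Besley. *Econometrica* 88, 1337–1343.

Braverman, M., Mao, J., Schneider, J., Weinberg, M., 2018. Selling to a no-regret buyer. *Proceedings of the ACM Conference on Economics and Computation*, 523–538.

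De Giovanni, D., Lamantia, F., Pezzino, M., 2019. A behavioral model of evolutionary dynamics and optimal regulation of tax evasion. *Structural Change and Economic Dynamics* 50, 79–89.

Deng, Y., Schneider, J., Sivan, B., 2019. Strategizing against no-regret learners. arXiv:1909.13861.

Doerrenberg, P., Duncan, D., Fuest, C., Peichl, A., 2012. Nice guys finish last: are people with higher tax morale taxed more heavily? CESifo Working Paper 3858.

Hofbauer, J., Sigmund, K., 1998. *Evolutionary Games and Population Dynamics*. Cambridge University Press.

Kremer, M., Snyder, C.M., 2015. Preventives versus treatments. *Quarterly Journal of Economics* 130, 1167–1239.

Meacci, L., Muñoz, F.J., Nuño, J.C., 2026. Analytical modelling of compliance dynamics under fiscal feedback: tipping thresholds, intervention costs and hysteresis. arXiv:2611.29688.

Muñoz-Sobrado, E., 2025. Universalization and the origins of fiscal capacity. arXiv:2510.17481.
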